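# On the Equivalence of Multi-Armed Bandits and Hidden Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden bipartite graph with $n$ black and $m$ white vertices resembles a bandit whose arms are sampled without replacement. Cao, Li, Tao and Li noted that bandit algorithms can be run on such graphs, but had no reduction in the other direction. We determine the relation between the two models for all adaptive algorithms and all problems whose answers depend on the degrees.

Charge $ms/(m+s)$ for $s$ pulls of an arm, where $s=\infty$ reveals the mean, and let $\delta$ be the allowed error probability. If the degrees stay $\omega(\log(n/\delta))$ away from $0$ and $m$, each model simulates the other at $1+o(1)$ times the cost. This range of degrees is optimal. For arbitrary degrees, the graph can be cheaper by a factor of order $\log(n/\delta)/\log\log(n/\delta)$ and no more, and top-$k$ selection attains this factor.

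## 1 Introduction

An algorithm that samples from finite populations can remember what it has seen and never inspect an item twice. Cao et al. [3] call this *history-awareness*. This paper determines how much it is worth. The question arises in two ways.

**Lower Bounds.** Bandit algorithms are used on fixed data, for example to find frequent patterns [16] or nearest neighbors [1]. A common design samples each candidate with replacement, and evaluates it in full once sampling becomes too expensive. Bandit lower bounds do not show that this design is good, because they assume independent samples. Each problem has needed its own argument.

**The Finite Population Correction.** To estimate one mean with a given variance, $s$ independent samples can be replaced by about

$$\phi(s)=\frac{ms}{m+s}$$

samples without replacement from a population of size $m$ [4]. This rule compares two variances at a fixed sample size. It does not cover an algorithm that moves adaptively among many populations and depends on rare events. We show that the rule holds for all such algorithms, in both directions, and we find where it stops holding.

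### 1.1 Problem Formulation

Logarithms are natural, and $0<\delta\le1/8$.

**Hidden Bipartite Graph.** The input is an $n\times m$ array of labels from a set of fixed size $q$. A graph has $q=2$: rows are black vertices, columns are white vertices, and an entry is *solid* or *empty*. Larger $q$ allows weighted edges. A *probe* reads one entry. The cost on a row is the number of its entries probed.

Let $d_{i,a}$ be the number of entries of row $i$ with label $a$. We call $\mathbf d=(d_{i,a})$ the *profile*. For a graph it is equivalent to the list of black degrees. A profile is *$v$-thick* if every $d_{i,a}$ is either $0$ or at least $v$. Every profile is $1$-thick.

The *run on $\mathbf d$* of a graph algorithm is its run on a uniformly random array with profile $\mathbf d$. Successive new probes of a row then return draws without replacement, independently across rows.

**Discounted Bandit.** A pull of arm $i$ returns label $a$ with probability $d_{i,a}/m$, independently of the past. An arm pulled $s$ times costs $\phi(s)$ in total. The algorithm may also *reveal* the arm and learn all its counts $d_{i,a}$. In that case we put $s=\infty$, and the arm costs $m$ in total. Note that

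$$\phi(s)\le\min\{s,m\}\le2\phi(s).$$

Up to a factor of two, this model is the sample-or-evaluate design described above.

**Problems.** A problem $\Pi$ is a set of allowed profiles, each with a set of correct outputs. A run that does not halt counts as an error. Let $\mathsf G_\delta(\Pi)$ be the infimum of the worst-case expected total cost over graph algorithms that err with probability at most $\delta$ on every allowed input. Define $\mathsf B_\delta(\Pi)$ in the same way for the discounted bandit.

Our main example is the *$k$-most connected vertex* problem, $k$-MCV [3, 16]. Let $\deg_j$ be the $j$-th largest black degree. The task is to return $k$ black vertices whose $j$-th largest degree is at least $(1-\epsilon)\deg_j$ for every $j\le k$.

**Definition 1** [Simulation] *An algorithm $\mathcal A'$ $(C,\eta)$-simulates $\mathcal A$ on $\mathbf d$ if their runs on $\mathbf d$ can be coupled with an event $\mathcal E$ of probability at least $1-\eta$ such that the outputs agree on $\mathcal E$ and, for every row $i$,*

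$$\mathbb E[\mathrm{cost}_i(\mathcal A')\,1_{\mathcal E}]\le C\,\mathbb E[\mathrm{cost}_i(\mathcal A)].$$

### 1.2 Previous Results

**Running bandit algorithms on graphs.** Probing a uniformly random entry simulates a pull [3]. This uses about $m(1-e^{-s/m})$ distinct probes for $s$ pulls, which is more than $\phi(s)$.

**Running graph algorithms on bandits.** Cao et al. [3] build a random graph from the arms. This perturbs the degrees, so it applies only to problems that tolerate the perturbation. For $k$-MCV it needs $\deg_k=\Omega(\epsilon^{-2}\log(n/\delta))$, and they left open the range between $1/\epsilon$ and this bound.

The closest general result is due to Ben-David and Blais [2, Theorem 4]. In our terms, they prove equivalence up to a constant factor when $m=n$ and only two known degrees, $n/2\pm\sqrt n$, occur. Their analysis already uses the two operations of pulling and revealing.

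**One population and a fixed sample size.** Diaconis and Freedman [5] bound the total variation distance between $t$ draws with and without replacement by $O(qt/m)$. Relative entropy and Le Cam distance are studied in [10, 14]. The bound of [5] does not vanish when $t$ is proportional to $m$, and its errors add up over the rows.

### 1.3 Our Results

On $v$-thick profiles, the comparison is governed by one parameter,

$$\lambda=\frac{\log(n/\delta)}{v}.$$

Table 1: Largest cost ratio between the two models, over all problems. The new upper bounds allow a small increase in $\delta$ (Theorem 5).

| profiles | ratio | source |
|---|---|---|
| $m=n$, degrees $n/2\pm\sqrt n$ | $\Theta(1)$ | [2] |
| $\lambda\to0$ | $1+o(1)$ in both directions | **new** |
| $\lambda$ a positive constant | bounded, but not $1+o(1)$ | **new** |
| $\lambda\to\infty$ | $\Theta(\lambda/\log\lambda)$ | **new** |
| unrestricted | $\Theta\left(\frac{\log(n/\delta)}{\log\log(n/\delta)}\right)$ | **new** |

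**Large degrees.** We give two simulators, one for each direction (Theorems 1 and 2). They work row by row and do not depend on the problem, $n$, $\delta$ or $v$. They preserve the cost on each profile separately, so they apply to instance-dependent bounds too. For example, about $m/2$ probes produce $m$ independent pulls with error $e^{-\Omega(v)}$, although real pulls would touch about $0.63m$ entries.

**Small degrees.** A graph algorithm that has seen $v+1$ solid edges knows for certain that the degree exceeds $v$. No finite number of pulls gives this certainty. Theorem 4 turns this into an advantage of order $\lambda/\log\lambda$, and Theorem 3 shows that no larger advantage exists.

**Techniques.** Two requirements shape the simulators. First, an algorithm may take only a few samples from most rows, so there can be no start-up cost. We therefore produce the first draws one at a time, using a Bernoulli factory. Second, the error per row must be exponentially small, which a normal approximation does not give. For the later draws we convert exactly between Poisson and binomial counts with a *signed* kernel. We show that its negative part is exponentially small once the exchange rate is slightly more generous than $\phi$.

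## 2 Simulating a Graph by a Bandit

Fix a row and write $d_a$ for its counts. The simulators use constants $\rho\le1/8$ and $\beta\le\rho^2$, chosen in the analysis. They emit a stream of labels and are lazy: they take a further step only when a label is requested and none is waiting.

There are two subroutines. The first, Draw, produces the next draw without replacement when $x_a$ copies of each label $a$ have already been drawn.

> **Algorithm 1:** Draw$(x)$
> 1. Pull the arm, and let $a$ be the result.
> 2. With probability $x_a/d_a$, go back to Line 1. Otherwise return $a$.

The count $d_a$ is unknown. Lemma 1 implements Line 2 with further pulls, provided that $x_a\le2\rho d_a$ for all $a$.

The second subroutine, Convert, handles one label with unknown count $d$. It is given an input count $X$, the number $x$ of copies already drawn, and the nominal fraction $\sigma$ of the row that remains. It has two versions.

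| | to-binomial | to-Poisson |
|---|---|---|
| $r$ | $\sigma/(1+\rho)$ | $1/((1+\rho)\sigma)$ |
| input $X$ | $\mathrm{Poi}(d\beta/r)$ | $\mathrm{Bin}(d-x,\beta)$ |
| target $Y$ | $\mathrm{Bin}(d-x,\beta)$ | $\mathrm{Poi}(d\beta r)$ |
| $w(z)$ | $1+\frac r\beta\log(1+\beta(z-1))$ | $1+\frac1\beta(e^{\beta r(z-1)}-1)$ |
| $g(z)$ | $(1+\beta(z-1))^{-1}$ | $e^{\beta r(z-1)}$ |

In both versions, substituting $w(z)$ into the generating function of $X$ gives

$$\mathbb E[w(z)^X]\,g(z)^x=\mathbb E[z^Y].\tag{1}$$

Let $M(y\mid X,x)$ be the coefficient of $z^y$ in $w(z)^Xg(z)^x$. These coefficients sum to $1$ and do not involve $d$, but some may be negative. Convert returns $y$ with probability proportional to $\max\{M(y\mid X,x),0\}$.

> **Algorithm 2:** Row from Arm (RFA)
> 1. Set $x=0$ and sample $N\sim\mathrm{Bin}(m,\rho)$.
> 2. Repeat $N$ times: emit $a=\mathrm{Draw}(x)$ and increase $x_a$ by one.
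> 3. For $j=0,1,\dots$, while $\sigma_j=(1-\rho)(1-\beta)^j$ is at least $\rho$:
>    - pull $\mathrm{Poi}(m(1+\rho)\beta/\sigma_j)$ times, and let $X_a$ count label $a$;
>    - for each $a$, obtain $Y_a$ from the to-binomial Convert on $(X_a,x_a,\sigma_j)$;
>    - emit $Y_a$ copies of each $a$ in random order, and set $x\leftarrow x+Y$.
> 4. Reveal the arm and emit the remaining labels in random order.

To run a graph algorithm on a bandit, answer each new probe of row $i$ with the next label from that row's copy of RFA.

**Theorem 1** *For every $q$ and $\gamma\in(0,1)$ there are $\rho,\beta,c>0$ such that the following holds for all $n,m,v$. Every graph algorithm is $(1+\gamma,\ ne^{-cv}/c)$-simulated, on every $v$-thick profile, by the discounted bandit algorithm obtained from RFA.*

## 3 Simulating a Bandit by a Graph

The other direction uses the other version of Convert. Entries are cached, so none is paid for twice.

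> **Algorithm 3:** Arm from Row (AFR)
> 1. Repeat $N=\lceil\rho m\rceil$ times: probe an independent uniformly random entry and emit its label.
> 2. Set $x=0$ and declare all $m$ entries unselected.
> 3. For $j=0,1,\dots$, while $\sigma_j=(1-\beta)^j$ is at least $\rho$:
>    - select and probe each unselected entry independently with probability $\beta$, and let $X_a$ count label $a$;
>    - for each $a$, obtain $Y_a$ from the to-Poisson Convert on $(X_a,x_a,\sigma_j)$;
>    - emit $Y_a$ copies of each $a$ in random order, and set $x\leftarrow x+X$.
> 4. Probe the whole row, and emit independent uniform samples from it.

**Theorem 2** *For every $q$ and $\gamma\in(0,1)$ there are $\rho,\beta,c>0$ such that the following holds for all $n,m,v$. Every discounted bandit algorithm is $(1+\gamma,\ ne^{-cv}/c)$-simulated, on every $v$-thick profile, by the graph algorithm obtained from AFR.*

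## 4 Small Degrees

Theorems 1 and 2 say nothing when $v$ is small compared with $\log n$. The following simulations cover that range.

**Theorem 3**

- *(a) Every discounted bandit algorithm is $(2,0)$-simulated on all profiles by a graph algorithm.*
- *(b) For every integer $K\ge2$, every graph algorithm is $(O(qK),\ nqK^{-3Kv})$-simulated on all $v$-thick profiles by a discounted bandit algorithm.*
- *(c) Suppose that $\ell_a\le d_{i,a}\le R\ell_a$ is promised for all $i,a$, with known $\ell_a>0$. Then every graph algorithm is $(O(qR),0)$-simulated by a discounted bandit algorithm.*

The next theorem gives the matching separations, both for ordinary graphs.

**Theorem 4**

- *(a) Let $n=4k$ and $K\ge4$, and let $m\ge2Kv$ be a multiple of $K$. Consider $k$-MCV with $\epsilon<1/4$, under the promise that all degrees are $v$ or $Kv$ and at least half are $Kv$. Then*
$$\mathsf G_\delta\le\frac{32km}{K},\qquad \mathsf B_{2\delta}\ge km\cdot\min\left\{\frac18,\ \frac{\log(k/(6\delta))}{4Kv\log K}\right\}.$$
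- *(b) Fix $\lambda>0$, and let $n=1$, $m=v^2$, $\delta=e^{-\lambda v}$ and $v\to\infty$. For deciding whether the degree is $0$ or $v$,*
$$\mathsf B_\delta\le\left(\frac{\lambda}{1+\lambda}+o(1)\right)m,\qquad \mathsf G_{2\delta}\ge\left(1-e^{-\lambda}-o(1)\right)m.$$

For large $\lambda$, taking $K=\lceil\lambda\rceil$ in (a) gives $\mathsf B_{2\delta}/\mathsf G_\delta=\Omega(\lambda/\log\lambda)$. In (b), $1-e^{-\lambda}>\lambda/(1+\lambda)$ for every $\lambda>0$. Hence a ratio of $1+o(1)$ for all problems requires $\lambda\to0$.

## 5 Sample Complexity

The simulations imply the upper bounds in Table 1.

**Theorem 5** *Fix $q$, and let $\Pi$ be any problem whose profiles are $v$-thick.*

- *(a) For every $\gamma\in(0,1)$ there is $C=C(\gamma,q)$ such that $v\ge C\log(n/\delta)$ implies*
$$\mathsf B_{(1+\gamma)\delta}\le(1+\gamma)\,\mathsf G_\delta\qquad\text{and}\qquad \mathsf G_{(1+\gamma)\delta}\le(1+\gamma)\,\mathsf B_\delta.$$
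- *(b) For every $v\ge1$,*
$$\mathsf G_\delta\le2\,\mathsf B_\delta\qquad\text{and}\qquad \mathsf B_{2\delta}=O\left(1+\frac{\lambda}{\log(2+\lambda)}\right)\mathsf G_\delta.$$

**Transferring upper bounds.** Suppose an ordinary bandit algorithm solves $\Pi$ with at most $Q$ pulls in expectation. By concavity, its discounted cost is at most $n\phi(Q/n)$. In the range of (a), we therefore get

$$\mathsf G_{(1+\gamma)\delta}\le(1+\gamma)\left(\frac1Q+\frac1{nm}\right)^{-1}.$$

So every bandit algorithm receives the finite population correction without being redesigned.

**Transferring lower bounds.** As an illustration, Theorem 3(c) lets the bandit argument of [3, 11] cover the range of $k$-MCV left open in [3].

**Corollary 1** *Let $\epsilon<1/12$, $\delta<1/48$ and $k\le n/2$, and let $d$ be an integer in $[1/\epsilon,\ m/4]$. Every $k$-MCV algorithm with error at most $\delta$ makes*
$$\Omega\left(\min\left\{nm,\ \frac{nm}{\epsilon^2d}\log\frac k\delta\right\}\right)$$
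*probes in expectation on some graph with $d\le\deg_k\le2d$.*

This matches the upper bound of [3].

## 6 Related Work

Hoeffding [8] and Serfling [15] proved concentration bounds for sampling without replacement. Such bounds help in analyzing a given algorithm, but they do not convert one algorithm into another. The Gaussian analogue of the price $\phi$ is Doob's time change between Brownian motion and the Brownian bridge [7].

Several of our tools come from earlier work. Lou, Bresler and Pananjady [12] construct reductions between statistical models by finding a signed kernel and keeping its positive part, and Convert follows this plan. Fourier estimates for convolution powers of signed sequences are classical; see [6]. Draw uses a linear Bernoulli factory [9, 13]. The double counting in our top-$k$ lower bounds is due to Kalyanakrishnan et al. [11].

Our results compare costs at the level of profiles. They do not rule out savings on a particular graph with correlated rows. We have also not tried to optimize the dependence of $c$ on $\gamma$ and $q$.

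---

## Organization

Appendix A lists the known results we use. Appendix B analyzes Draw and Convert. Appendix C proves Theorems 1 and 2, Appendix D proves Theorems 3 and 4, and Appendix E proves Theorem 5 and Corollary 1.

## A Chernoff Bounds and Bernoulli Factories

**Proposition 1** *Let $Z$ be binomial or Poisson with mean $\mu$. Then*

- $\mathbb E[y^Z]\le e^{\mu(y-1)}$ *for $y\ge0$;*
- $\Pr[|Z-\mu|\ge a\mu]\le2e^{-a^2\mu/3}$ *for $0<a\le1$;*
- $\Pr[Z\ge A\mu]\le(e/A)^{A\mu}$ *for $A\ge1$.*

*If $Z$ is binomial with $d$ trials, then also $\Pr[|Z-\mu|\ge\kappa d]\le2e^{-2\kappa^2d}$.*

**Proposition 2** ([9]; see also [13]) *Given a coin of unknown bias $\pi\le1/3$, one can produce a coin of bias exactly $2\pi$. The expected number of flips is bounded by an absolute constant.*

## B Analysis of the Subroutines

### B.1 Analysis of Draw

**Lemma 1** *Suppose $\rho\le1/8$ and $x_a\le2\rho d_a$ for all $a$. Then Draw can be implemented with $1+O(q\rho)$ pulls in expectation, and it returns $a$ with probability proportional to $d_a-x_a$.*

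*Proof*: One trial returns $a$ with probability $(d_a/m)(1-x_a/d_a)$, which gives the claimed law.

It remains to implement Line 2 after label $a$ is pulled. Put $p=d_a/m$ and $b=x_a/(4\rho m)$. The number $b$ is known, and $b\le p/2$. With probability $1-4\rho$, return $a$ at once. Otherwise reject with probability $b/p$, as follows.

Repeat this step until it gives an outcome. Toss a fair coin. On heads, output $1$ with probability $b$. On tails, pull the arm and output $0$ if the label is $a$. The outcome has bias $\pi=b/(b+p)\le1/3$, and it takes at most $1/p$ pulls in expectation. Now

$$\frac bp=\frac{\pi}{1-\pi}=\sum_{j\ge1}2^{-j}(2\pi)^j.$$

So choose $j$ with probability $2^{-j}$, and reject if $j$ coins from Proposition 2 all show $1$. By Wald's identity this takes $O(1/p)$ pulls in expectation.

One trial therefore takes $1+\sum_{a:d_a>0}\frac{d_a}{m}\cdot4\rho\cdot O(m/d_a)=1+O(q\rho)$ pulls. It is rejected with probability $\sum_ax_a/m\le2\rho$. A second use of Wald's identity finishes the proof. $\square$

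### B.2 Analysis of Convert

This subsection proves the following lemma.

**Lemma 2** *For every $\rho\le1/8$ there is $\beta\in(0,\rho^2]$ with the following property. For each $\sigma\in[\rho,1]$ there are $\kappa,c>0$ such that, whenever $0\le x\le d$ and $|x-(1-\sigma)d|\le\kappa d$, the output of either version of Convert is within total variation distance $e^{-cd}/c$ of its target. If $d=0$, the distance is $0$.*

If $d=0$, then $X=x=0$ and Convert returns $0$. Assume $d\ge1$ from now on. Let $\alpha$ be the nominal value of $X/d$: it is $\beta/r$ in the to-binomial version and $\beta\sigma$ in the to-Poisson version. The functions $w$ and $g$ are analytic on $|z|<3$, have real coefficients, and equal $1$ at $z=1$. Also, $g$ has no zero there.

**Lemma 3** *If $\beta$ is small enough in terms of $\rho$, then for each $\sigma\in[\rho,1]$ there are $b>0$ and $\kappa\in(0,\alpha/4]$ such that*

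$$p_1\big(|w(e^{i\theta})|-1\big)+p_2\log|g(e^{i\theta})|\le-b(1-\cos\theta)\tag{2}$$

*for all real $\theta$ and all $p$ in the box $\mathcal P=\{|p_1-\alpha|\le2\kappa,\ |p_2-(1-\sigma)|\le2\kappa\}$.*

*Proof*: Implicit constants in this proof depend only on $\rho$. Put $\omega=e^{i\theta}-1$ and $\chi=1-\cos\theta$, so that $\operatorname{Re}\omega=-\chi$ and $|\omega|^2=2\chi$. In both versions $w=1+r\omega+O(\beta\chi)$, and $|1+r\omega|^2=1+2r(r-1)\chi$. Hence

$$|w|-1\le\big(r(r-1)+O(\beta)\big)\chi\qquad\text{and}\qquad\big||w|-1\big|=O(\chi).$$

Consider first the center $p=(\alpha,1-\sigma)$.

- *To-binomial.* Here $\log|g|=(\beta+O(\beta^2))\chi$. The left side of (2) is at most
$$\beta\chi\big[(r-1)+(1-\sigma)+O(\beta)\big]=-\beta\chi\big[\sigma-r-O(\beta)\big].$$
- *To-Poisson.* Here $\log|g|=-\beta r\chi$. The left side is at most
$$\beta\chi\big[\sigma r(r-1)-(1-\sigma)r+O(\beta)\big]=-\beta\chi\big[r(1-\sigma r)-O(\beta)\big].$$

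For the respective values of $r$, both $\sigma-r$ and $r(1-\sigma r)$ are at least $\rho^2/2$. So for small $\beta$ the left side is at most $-2b\chi$, where $b=\beta\rho^2/8$. Moving $p$ within $\mathcal P$ changes it by $O(\kappa\chi)$, which is at most $b\chi$ for small $\kappa$. $\square$

The next lemma shows that $M$ is nearly a probability distribution. From here on, constants may depend on $\rho,\beta,\sigma$, but not on $d$ or $p$.

**Lemma 4** *There is $c>0$ such that, for all nonnegative integers $X,x$ with $p=(X/d,x/d)\in\mathcal P$,*
$$\sum_y\max\{-M(y\mid X,x),0\}\le e^{-cd}/c.$$

*Proof*: We may assume that $d$ is large, since only finitely many triples $(d,X,x)$ have bounded $d$. For complex $\zeta$ near $0$, define

$$\Lambda(\zeta)=p_1\log w(e^\zeta)+p_2\log g(e^\zeta).$$

This function is analytic and is real on the real axis. Its first three derivatives are bounded uniformly over $\mathcal P$. Since $\log|w|\le|w|-1$, inequality (2) gives $\operatorname{Re}\Lambda(i\theta)\le-b(1-\cos\theta)$. Hence $\Lambda''(0)\ge b$. Choose a small $\theta_0>0$ such that, for all $p\in\mathcal P$,

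$$\operatorname{Re}\Lambda''(h+i\theta)\ge b/2\qquad(|h|,|\theta|\le\theta_0).\tag{3}$$

By (2) and uniform continuity, there are $h_0\in(0,\theta_0]$ and $c_1>0$ such that, for all $p\in\mathcal P$,

$$|w(e^{h+i\theta})|^{p_1}\,|g(e^{h+i\theta})|^{p_2}\le e^{\Lambda(h)-c_1}\qquad(|h|\le h_0,\ \theta_0\le|\theta|\le\pi).\tag{4}$$

For $|h|\le h_0$ and $|\theta|\le\theta_0$, Taylor's formula gives

$$D(\theta):=\Lambda(h+i\theta)-\Lambda(h)-i\theta\Lambda'(h)=-\theta^2\int_0^1(1-u)\,\Lambda''(h+iu\theta)\,\mathrm du.$$

Therefore $\operatorname{Re}D(\theta)\le-b\theta^2/4$ and $D(\theta)=-\Lambda''(h)\theta^2/2+O(|\theta|^3)$.

*Central coefficients.* Let $y$ be an integer between $d\Lambda'(-h_0)$ and $d\Lambda'(h_0)$, and choose $h$ with $d\Lambda'(h)=y$. Cauchy's formula on the circle $|z|=e^h$, together with (4), gives

$$M(y\mid X,x)=\frac{e^{d\Lambda(h)-hy}}{2\pi}\left(\int_{-\theta_0}^{\theta_0}e^{dD(\theta)}\,\mathrm d\theta+O(e^{-c_1d})\right).$$

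The integrand differs from $e^{-d\Lambda''(h)\theta^2/2}$ by $O(d|\theta|^3e^{-db\theta^2/4})$. So the bracket equals $\sqrt{2\pi/(d\Lambda''(h))}+O(1/d)$, which is positive for large $d$.

*Other coefficients.* By (4) and $\operatorname{Re}D\le0$, we have $|w^Xg^x|\le e^{d\Lambda(h)}$ on the whole circle $|z|=e^h$, for $|h|\le h_0$. Hence $|M(y\mid X,x)|\le e^{d\Lambda(h)-hy}$. From (3) and $\Lambda(0)=0$ we get $\Lambda(h)-h\Lambda'(h)\le-bh^2/4$. Use $h=h_0$ for $y$ above the central range and $h=-h_0$ for $y$ below it. Summing two geometric series bounds the total absolute value of these coefficients by $2e^{-dbh_0^2/4}/(1-e^{-h_0})$. $\square$

We can now prove Lemma 2. Let $\mu=\mathbb EX$, so that $|\mu/d-\alpha|\le\kappa$. Let $T$ be the event $|X-\mu|\le\kappa d$. On $T$, Lemma 4 applies.

Outside $T$ the kernel may be large, so a bound on $\Pr[T^c]$ is not enough. For $0<h\le1$ we have $1_{T^c}\le\sum_\pm e^{\pm h(X-\mu)-h\kappa d}$. At any point of the unit circle, Proposition 1 then gives

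$$\mathbb E\big[|w|^X1_{T^c}\big]\,|g|^x\le\sum_\pm\exp\Big(\mu e^{\pm h}(|w|-1)+x\log|g|+\mu h^2-h\kappa d\Big).$$

Fix $h$ so small that $(\mu e^{\pm h}/d,\ x/d)\in\mathcal P$ and $\mu h\le\kappa d/2$. By (2), the first two terms in the exponent sum to at most $0$. Cauchy's formula on the unit circle now yields

$$\big|\mathbb E[M(y\mid X,x)\,1_{T^c}]\big|\le2e^{-h\kappa d/2}\qquad\text{for every }y.\tag{5}$$

Let $\widetilde M$ be the normalized positive part of $M$, which is the kernel used by Convert. Since $M$ sums to $1$, the distance $\|\widetilde M-M\|_1$ is at most twice the negative mass of $M$. By (1), $\Pr[Y=y]=\mathbb E\,M(y\mid X,x)$. Thus (5) gives

$$\Pr[Y=y]-\mathbb E\,\widetilde M(y\mid X,x)\le2e^{-h\kappa d/2}+\mathbb E\big[\,|\widetilde M-M|(y\mid X,x)\,1_T\big].$$

The total variation distance is the sum over $y$ of the positive part of the left side. The terms with $y\le3d$ have an exponentially small sum by Lemma 4. The other terms sum to at most $\Pr[Y>3d]$, which is exponentially small because $\mathbb EY\le d$. This proves Lemma 2. $\square$

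## C Analysis of the Two Simulators

Take $\rho=c_0\gamma/q$ for a small absolute constant $c_0$, and take $\beta$ from Lemma 2. The number of rounds in Line 3 then depends only on $\gamma$ and $q$. We use common constants $\kappa,c$ for the finitely many values $\sigma_j$.

We may assume $m\ge v\ge1/\rho$, since for smaller $v$ the theorems are vacuous once $c$ is small. Constants in $O(\cdot)$ are absolute in this appendix.

### C.1 Correctness

For each row, we couple the full stream of the simulator with a *true stream* that has exactly the desired law. The true streams can be generated in batches.

- *Draws without replacement.* Put each entry into an initial batch with probability $\rho$. In each round, put each remaining entry into the next batch with probability $\beta$. The entries left at the end form a final batch. Shuffle each batch and concatenate. By symmetry, the order is uniform and independent of the batch sizes. Given the past, the label counts in a round are independent $\mathrm{Bin}(d_a-x_a,\beta)$ variables.
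- *Independent pulls.* A shuffled batch with independent $\mathrm{Poi}(d_au)$ label counts is a sequence of $\mathrm{Poi}(mu)$ independent pulls. So such batches may be inserted into a stream of independent pulls without changing its law.

Build the coupling step by step. At each step, the next part of the true stream has its correct conditional law given everything so far. While the streams agree and the hypothesis of Lemma 1 or Lemma 2 holds, use an optimal coupling and the same shuffle. Otherwise, continue the true stream independently. Line 1 of AFR and Line 4 of both simulators are exact.

Let $\mathcal E_i$ be the event that, in row $i$:

1. every call to Draw or Convert satisfies the hypothesis of its lemma;
2. the two streams agree;
3. in every round, the numbers of samples taken and labels emitted are within a factor $1\pm\rho$ of their means (for the emitted labels, the mean in the true stream), and so is $N$ in RFA.

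Labels with $d_a=0$ cause no failure. For the other labels, the count in the initial true batch of RFA is $\mathrm{Bin}(d_a,\rho)$. Before round $j$, the count $x_a$ is $\mathrm{Bin}(d_a,1-\sigma_j)$. Here $x_a$ refers to the true stream in RFA and to the selected entries in AFR. The quantities in item 3 are binomial or Poisson, with means at least a constant times $m$.

Proposition 1, Lemma 2 and a union bound over rounds and labels give $\Pr[\mathcal E_i^c]\le e^{-cv}/c$, after decreasing $c$.

Couple the rows independently and let $\mathcal E=\bigcap_i\mathcal E_i$. Run the given algorithm $\mathcal A$ on the true streams, and run it with the same coins on the emitted streams. On $\mathcal E$, the two runs make the same requests and give the same output.

### C.2 Sample Complexity

We use that $\phi$ is increasing and subadditive, that $\phi(As)\le A\phi(s)$ for $A\ge1$, and the identities

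$$\phi\big(m(1/\sigma-1)\big)=m(1-\sigma),\qquad\frac{\beta}{\sigma_j}=(1-\beta)\left(\frac1{\sigma_{j+1}}-\frac1{\sigma_j}\right).\tag{6}$$

**Cost of RFA.** Let $t$ be the number of labels that $\mathcal A$ requests from the true stream of a given row. Let $P$ be the number of pulls spent in Line 2.

Whether $\mathcal A$ requests the $l$-th label is determined by the first $l-1$ labels, the other rows and its coins. Given these and $N$, the $l$-th call to Draw uses fresh pulls. Apply Lemma 1 to each call whose hypothesis holds and sum over $l$. This gives

$$\mathbb E[P\,1_{\mathcal E}]\le(1+O(q\rho))\,\mathbb E\min\{t,N\}.\tag{7}$$

Now work on $\mathcal E$. Suppose the last step executed is round $j$, and let $P'$ be the number of pulls in Line 3. All earlier batches have been consumed, so

$$t-N\ge(1-\rho)\,m(\sigma_0-\sigma_j),\qquad P'\le(1+\rho)^2m\left(\frac1{\sigma_{j+1}}-\frac1{\sigma_0}\right).$$

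Apply (6) with $\sigma=\sigma_{j+1}/\sigma_0$, and use $\sigma_0=1-\rho$ and $\beta m\le\rho^2m=O(\rho)N$. We obtain

$$\phi(P')\le(1+O(\rho))\,m(\sigma_0-\sigma_{j+1})\le(1+O(\rho))(t-N+\beta m)\le t-N+O(\rho)t.$$

If instead Line 4 is reached, the cost is $m$, while $t-N\ge(1-\rho)(1-2\rho)m$. In every case, the cost on $\mathcal E$ is at most

$$P+\max\{t-N,0\}+O(\rho)t.$$

By (7), its expectation over $\mathcal E$ is at most $(1+O(q\rho))\,\mathbb Et\le(1+\gamma)\,\mathbb Et$. This proves Theorem 1. $\square$

**Cost of AFR.** Let $s$ be the number of pulls that $\mathcal A$ requests from a given arm, and work on $\mathcal E$. A reveal is answered by probing the whole row, at total cost $m=\phi(\infty)$. If $s\le N$, the cost is at most $s\le(1+2\rho)\phi(s)$.

Suppose the last step executed is round $j$. By (6), the consumed batches give

$$s-N\ge(1-O(\rho))\,m(1/\sigma_j-1),$$

and therefore $m(1-\sigma_j)\le(1+O(\rho))\,\phi(s-N)$. The number of probes is at most

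$$N+(1+\rho)\,m(1-\sigma_j+\beta)\le(1+O(\rho))\big(N+\phi(s-N)\big)\le(1+O(\rho))\,\phi(s).$$

The last step uses $N+\phi(s-N)\le(1+N/m)^2\phi(s)$.

If Line 4 is reached, the same bound on the consumed batches gives $\phi(s)\ge(1-O(\rho))m$, and the cost is $m$. This proves Theorem 2. $\square$

## D Analysis of Small Degrees

### D.1 Upper Bounds

Part (a) of Theorem 3 is the reduction of [3]. Answer each pull by a random probe, and each reveal by reading the row. The cost is at most $\min\{s,m\}\le2\phi(s)$.

For (b) and (c), we use Draw with $\rho=1/8$, so its hypothesis is $x_a\le d_a/4$. Let $t$ be the number of draws that $\mathcal A$ makes from a true stream, and let $x_a^*$ be the number of these with label $a$. Each of the first $m/2$ draws has label $a$ with conditional probability at most $2d_a/m$. The later draws contribute at most $d_a\Pr[t>m/2]$ in expectation. Hence

$$\mathbb E\,x_a^*\le4d_a\,\mathbb Et/m.\tag{8}$$

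As in (7), the calls to Draw whose hypothesis holds take $O(q)\,\mathbb Et$ pulls in expectation.

**Part (c).** Before each draw, reveal the arm if $x_a>\ell_a/4$ for some $a$. After a reveal, generate draws directly. Every call to Draw satisfies its hypothesis, so the simulation is exact. By (8) and Markov's inequality, a reveal has probability at most $16qR\,\mathbb Et/m$. The expected cost is therefore $O(qR)\,\mathbb Et$.

**Part (b).** Keep a separate auxiliary sequence of pulls. Before each draw, extend it until it contains at least $12Kx_a$ copies of every label $a$. If it reaches length $m$ without meeting this requirement, reveal the arm and generate all later draws directly. Otherwise call Draw.

Let $\mathcal E$ be the event that, in every row and for every label with $d_a>0$, the first $m$ auxiliary pulls contain fewer than $3Kd_a$ copies of $a$. By Proposition 1,

$$\Pr[\mathcal E^c]\le nq\left(\frac e{3K}\right)^{3Kv}\le nqK^{-3Kv}.$$

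On $\mathcal E$, meeting the requirement implies $x_a\le d_a/4$ for all $a$.

Define the true stream to follow the simulator until a call to Draw violates its hypothesis, and to continue with real draws afterwards. Conditioned on the whole auxiliary sequence, this stream has the correct law. Hence the auxiliary sequence is independent of the run of $\mathcal A$ on the true streams.

The expected wait for one copy of $a$ is $m/d_a$. By (8), the expected number of auxiliary pulls made on $\mathcal E$ is at most

$$\sum_{a:d_a>0}12K\,\mathbb E[x_a^*]\,\frac m{d_a}\le48qK\,\mathbb Et.$$

A reveal occurs only after $m$ pulls, so the cost never exceeds the number of pulls. This proves Theorem 3. $\square$

### D.2 Lower Bounds

**Proof of Theorem 4(a).** Call a row *high* if its degree is $Kv$, and *low* otherwise. An output is correct exactly when all its $k$ rows are high.

*The graph algorithm.* Pick a uniformly random row and probe $4m/K$ distinct random entries. Accept the row if more than $v$ of them are solid. Repeat until $k$ distinct rows are accepted. No low row is ever accepted.

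In a high row, the number of solid entries found has mean $4v$ and variance at most $4v$. By Chebyshev's inequality, the row is accepted with probability at least $5/9$. At least $n/4$ high rows remain unaccepted at any time, so each trial succeeds with probability more than $1/8$. The expected cost is at most $8k\cdot4m/K$.

*The bandit lower bound.* Consider an algorithm with error at most $2\delta\le1/4$ and expected cost at most $Q\le km/8$. Let $V$ be its output. Write $\Pr_I$ for its law when $I$ is the set of low rows. For $|I|=n/2-1$ and $i\notin I$, define

$$A_{I,i}=\{V\cap I=\emptyset,\ i\in V,\ s_i\le m\}.$$

Let $N_i$ be the number of solid outcomes among the pulls of arm $i$, counting only the first $m$ pulls. On $A_{I,i}$, arm $i$ is not revealed. Making it low multiplies the probability of each solid outcome by $1/K$ and increases that of each empty outcome. Hence

$$\Pr_{I\cup\{i\}}[A_{I,i}]\ge\mathbb E_I\big[1_{A_{I,i}}K^{-N_i}\big].$$

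An arm with $s_i>m$ costs at least $m/2$, so

$$\sum_{i\notin I}\Pr_I[A_{I,i}]\ge\frac{3k}4-\frac{2Q}m\ge\frac k2.$$

By Wald's identity and $\min\{s,m\}\le2\phi(s)$, we have $\sum_{i\notin I}\mathbb E_IN_i\le2KvQ/m$. Jensen's inequality now gives

$$\sum_{i\notin I}\Pr_{I\cup\{i\}}[A_{I,i}]\ge\frac k2\,K^{-4KvQ/(km)}.\tag{9}$$

Fix a set $J$ of size $n/2$. The event $A_{J\setminus\{i\},i}$ implies $V\cap J=\{i\}$. So, as $i$ ranges over $J$, these events are disjoint errors under $\Pr_J$. Summing (9) over $I$ yields

$$2\delta\binom n{n/2}\ge\binom n{n/2-1}\,\frac k2\,K^{-4KvQ/(km)}.$$

Since $\binom n{n/2-1}\ge\frac23\binom n{n/2}$, we get $K^{4KvQ/(km)}\ge k/(6\delta)$. This is the claimed bound. $\square$

**Proof of Theorem 4(b).** The bandit algorithm pulls $\lceil\lambda m\rceil$ times and answers $0$ if all outcomes are empty. Its error is at most $(1-v/m)^{\lambda m}\le\delta$, and its cost is $(\lambda/(1+\lambda)+o(1))m$.

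Now take a graph algorithm with error at most $2\delta$, and fix $\tau<1-e^{-\lambda}$. Let $p$ be the probability that, on the empty row, it answers $0$ within $\tau m$ probes. On a random row of degree $v$, the first $\lfloor\tau m\rfloor$ draws are all empty with probability at least $(1-\tau m/(m-v))^v$. Therefore

$$p\,(1-\tau-o(1))^v\le2e^{-\lambda v},$$

so $p\to0$. The expected cost on the empty row is at least $(1-2\delta-p)\tau m$. Let $\tau$ tend to $1-e^{-\lambda}$. $\square$

## E Analysis of Sample Complexity

**Proof of Theorem 5.** Suppose $\mathcal A$ has error at most $\delta$ and worst-case expected cost $Q$, and that $\mathcal A'$ $(C,\eta)$-simulates it with $0<\eta\le1$. Stop $\mathcal A'$ just before its total cost would exceed $CQ/\sqrt\eta$. By Markov's inequality, the probability that $\mathcal E$ holds and the run is stopped is at most $\sqrt\eta$. The stopped algorithm therefore has error at most $\delta+2\sqrt\eta$ and expected cost at most $C(1+\sqrt\eta)Q$.

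The graph algorithms that we construct have the same law on all arrays with a given profile. So these bounds hold on every allowed input.

For (a), apply Theorems 1 and 2 with $\gamma/3$ in place of $\gamma$. If $C(\gamma,q)$ is large enough, then $\sqrt\eta\le\gamma\delta/3$, which suffices.

For (b), the first inequality is Theorem 3(a). For the second, apply Theorem 3(b) with the least $K\ge2$ such that $3Kv\log K\ge\log(4qn/\delta^2)$. Then $2\sqrt\eta\le\delta$ and $K=O(1+\lambda/\log(2+\lambda))$. $\square$

**Proof of Corollary 1.** Let $\Delta=\lceil2\epsilon d\rceil\le3\epsilon d$. For $I\subseteq\{2,\dots,n\}$, give row $1$ degree $d+\Delta$, the rows in $I$ degree $d+2\Delta$, and the other rows degree $d$. We have $\epsilon(d+2\Delta)<\Delta$. So the only correct output is $I\cup\{1\}$ when $|I|=k-1$, and $I$ when $|I|=k$.

Let $Q$ be the largest expected number of probes on these profiles with $|I|=k-1$. Solid counts lie in $[d,2d]$ and empty counts lie in $[m/2,m]$. By Theorem 3(c), there is a discounted bandit algorithm with error at most $\delta$ on all these profiles, and with cost $O(Q)$ when $|I|=k-1$.

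Choose $I$ of size $k-1$ and $i\notin I\cup\{1\}$ uniformly at random. All probabilities below are averaged over this choice. Let

$$A=\{V=I\cup\{1\},\ s_i\le m\}.$$

We have $\mathbb E_I\min\{s_i,m\}=O(Q/n)$. Hence either $Q=\Omega(nm)$ or $\Pr_I[A]\ge1/2$. Assume the latter. For a fixed set $J=I\cup\{i\}$, the $k$ choices of $i$ give disjoint errors, so $\Pr_{I\cup\{i\}}[A]\le\delta/k$.

Stop the run just before arm $i$ is revealed or pulled for the $(m+1)$-st time. The stopped run determines whether $A$ occurs. Each pull of arm $i$ contributes $O(\epsilon^2d/m)$ to the relative entropy between the two laws, and the other arms contribute nothing. By data processing,

$$O\left(\frac Qn\cdot\frac{\epsilon^2d}m\right)\ge\frac12\log\frac k\delta-\log2.$$

Since $\delta<1/48$, this gives $Q=\Omega\big(\frac{nm}{\epsilon^2d}\log\frac k\delta\big)$. $\square$
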